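\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{^{\intercal}}

\begin{document}

\title{Pointwise Estimates of Gradients:\\ Minimax Risk in Every Dimension and Exact Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the gradient of a regression function at a point of $\R^D$, when this gradient has at most $s$ nonzero entries and the Taylor remainder is at most $L$ times the squared sup-norm distance. Ausset, Cl\'emen\c con and Portier bounded the Euclidean error of a nearest neighbour Lasso by a quantity of order $\sqrt s\,Lr_*$, where $r_*\propto n^{-1/(D+4)}$ is the radius that balances bias and noise. Under weaker assumptions, we determine the minimax risk in every $\ell_p$-norm, $1\le p\le2$, up to universal constants. The factor $\sqrt s$ disappears. When $r_*$ is at most half the radius on which the assumptions hold, even the $\ell_1$-error is of order $Lr_*$, without any sparsity, while every linear smoother loses a factor $\sqrt D$. We also find the exact constants in high dimension: the Euclidean minimax risk is $(1+o(1))Lr_*$ for all $s$, and the $\ell_1$ minimax risk is $(2+o(1))Lr_*$ for $1\ll s\ll D$.
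\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair in $\R^D\times\R$ with regression function $m(z)=\E[Y\mid X=z]$, and let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of it. Our target is the gradient $\beta=\nabla m(x)$ at a given point $x$. Its entries measure the local influence of the covariates, which is why gradient estimates are used in variable selection, dimension reduction and derivative-free optimization. In these applications $D$ is large, so the dependence of the error on $D$ and on the number $s$ of nonzero partial derivatives matters.

For twice differentiable functions, the optimal order in $n$ alone is $n^{-1/(D+4)}$ \cite{stone}. Ausset, Cl\'emen\c con and Portier \cite{acp} gave a bound in which all the parameters are explicit. They fit an affine function with a Lasso penalty to the $k$ nearest neighbours ($k$-NN) of $x$. Their Theorem 1 states that the slope $\tilde\beta_k$ satisfies, with probability $1-\delta$,
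\begin{equation}\label{eq:acp}
\|\tilde\beta_k-\beta\|_2\le 576\sqrt s\left(\frac{\sigma}{\overline\tau_k}\sqrt{\frac{2\log(16D/\delta)}{k}}+L\overline\tau_k\right).
\end{equation}
Here $\sigma$ is the noise level, $L$ is the constant in the Taylor remainder, and $\overline\tau_k$ is a deterministic bound on the $k$-NN radius. The design density must be Lipschitz at $x$ and vary by at most a factor two. In the June 2020 version, which is the one we quote, $k$ must also exceed a multiple of $D\log(2n)+s\log(2Dn/\delta)$.

We know of no later bound that improves on \eqref{eq:acp} in this model. Ahmad, Portier and Stupfler \cite{aps} obtain the limit law of a logistic version of the estimator in fixed dimension. The recent analysis of local polynomial derivative estimates in \cite{ptpk} has constants that depend on $D$. Sparse gradients are also estimated in zeroth-order optimization \cite{wdbs,zoro}, where the design points can be chosen. Our smoothness class goes back to Sacks and Ylvisaker \cite{sy}. For a \emph{single} linear functional over a convex class, Donoho \cite{donoho} showed that affine estimators are nearly minimax, but this does not settle the error of the whole vector. The amplification of a bounded remainder by linear methods is studied, for prediction in sup-norm, by Maran and Szepesv\'ari \cite{ms}.

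This article replaces \eqref{eq:acp} by matching upper and lower bounds. The upper bound needs only a lower bound on the design density. It has no factor $\sqrt s$ in the bias, and it extends to the stronger norms $\ell_p$, $1\le p<2$. The lower bound matches it up to universal constants, jointly in all the parameters, and in high dimension we identify the constants themselves. The optimal estimator is not a Lasso, but we show that the $k$-NN Lasso reaches the optimal Euclidean order once its penalty is reduced.

Section \ref{sec:background} gives the assumptions and the estimators. Section \ref{sec:main} states and discusses the results, and Section \ref{sec:conclusion} lists what remains open. The proofs, and a lower bound for linear smoothers, are in Section \ref{sec:proofs}.

\section{Background - The Model and the Estimators}\label{sec:background}

We write $\|\cdot\|$ for the $\ell_\infty$-norm, $\|\cdot\|_p$ for the $\ell_p$-norm, and $\B(x,r)=\{z:\|z-x\|\le r\}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. Throughout, $1\le s\le D$ and $\delta\in(0,1)$. The letters $c,C,C_0,C_1,C_2$ denote positive universal constants, and $c,C$ may change from line to line. We write $u\asymp v$ when $cv\le u\le Cv$.

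\medskip\noindent{\bf Technical assumptions.} Fix $b,\tau_0,\sigma,L>0$ with $b(2\tau_0)^D\le1$.

\begin{assumption}\label{a:design}
For every Borel set $E\subset\B(x,\tau_0)$, $\PP(X\in E)\ge b\,\mathrm{Leb}(E)$.
\end{assumption}

\begin{assumption}\label{a:noise}
The residual $\varepsilon=Y-m(X)$ satisfies $\E[e^{u\varepsilon}\mid X]\le e^{\sigma^2u^2/2}$ for all $u\in\R$.
\end{assumption}

\begin{assumption}\label{a:smooth}
The gradient $\beta=\nabla m(x)$ is $s$-sparse and, for all $z\in\B(x,\tau_0)$,
\[|m(z)-m(x)-\beta\T(z-x)|\le L\|z-x\|^2.\]
\end{assumption}

These conditions follow from those of \cite{acp}, where $b$ and $L$ are called $b_f$ and $L_2$. Taking $s=D$ imposes no sparsity. The minimax risk at confidence level $1-\delta$ is
\[
\mathcal R_p=\inf\Big\{R>0:\ \text{some estimator $\hat\theta$ satisfies }\sup\PP(\|\hat\theta-\beta\|_p>R)\le\delta\Big\},
\]
where the supremum runs over all laws that satisfy the three assumptions.

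For real $k>0$, set
\[
r_k=\Big(\frac{k}{nb2^D}\Big)^{1/D},\qquad N=nb(2\tau_0)^D,\qquad t=s\log(eD/s)+\log(1/\delta).
\]
The ball $\B(x,r_k)$ contains at least $k$ observations on average. We have $r_N=\tau_0$, and the radius in \eqref{eq:acp} is $\overline\tau_k=r_{2k}$. Let $k_*$ be the smallest real $k\ge t$ such that $\sigma\sqrt{t/k}\le Lr_k^2$. Thus either $k_*=t$ or $k_*L^2r_{k_*}^4=\sigma^2t$. The critical radius is
\begin{equation}\label{eq:rstar}
r_*=r_{k_*}=\max\left\{\Big(\frac{\sigma^2t}{L^2nb2^D}\Big)^{1/(D+4)},\ \Big(\frac{t}{nb2^D}\Big)^{1/D}\right\}.
\end{equation}

\noindent{\bf A confidence polyhedron for the gradient.} We keep the slopes whose residuals pass a finite list of linear tests. This is the principle of the polyhedral estimates of Juditsky and Nemirovski \cite{jn}. Our list contains one net of tests for each possible support.

Fix $\eta\in(0,1/2]$ and let $I=\{i:X_i\in\B(x,\tau_0)\}$. For $1\le j\le D$, define a norm on weight vectors $w\in\R^I$ by
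\[
|w|_j=L\sum_{i\in I}|w_i|\,\|X_i-x\|^2+\rho_j\|w\|_2,\qquad
\rho_j^2=2\sigma^2\Big(j\log\frac{18eD}{j\eta^2}+\log\frac4\delta\Big).
\]
The two terms bound the bias and the noise of a weighted sum of responses. For $T\subset\{1,\ldots,D\}$ of size $j\ge1$, let $V_T\subset\R^I$ be the space of vectors $(a+\theta\T(X_i-x))_{i\in I}$ with $a\in\R$ and $\theta$ supported in $T$. Using the design only, choose a set $\mathcal W_T$ of at most $(3/\eta)^{2j}$ vectors with $|w|_j\le1$ such that
\begin{equation}\label{eq:net}
\max_{w\in\mathcal W_T}w\T v\ \ge\ (1-\eta)\sup_{|w|_j\le1}w\T v\qquad\text{for all }v\in V_T.
\end{equation}
Lemma \ref{l:net} shows that this is possible. Let $\mathcal C$ be the set of $\theta\in\R^D$ for which there is $a\in\R$ such that
\begin{equation}\label{eq:C}
\Big|\sum_{i\in I}w_i\big(Y_i-a-\theta\T(X_i-x)\big)\Big|\le1\qquad\text{for all }w\in\bigcup_T\mathcal W_T.
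\end{equation}

Our main estimator $\hat\beta$ is \emph{a sparsest point of $\mathcal C$}. Ties are broken by lexicographic order of the supports and then by Euclidean norm. It uses $L,\sigma,\tau_0,\delta$, but not $s$, $b$ or a number of neighbours. For the exact Euclidean constant we use the centre $\check\beta$ of the smallest Euclidean ball that contains all the $s$-sparse points of $\mathcal C$. Each estimator is set to zero when it is undefined.

\section{Main Results - Minimax Bounds for Gradient Estimation}\label{sec:main}

The first theorem has the same form as \eqref{eq:acp}. Since $\hat\beta$ does not depend on $k$, one may use the best $k$ in the bound.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{a:design}--\ref{a:smooth} hold, let $N\ge C_1t$, and take $\eta=1/2$.
\begin{enumerate}
\item[(i)] For each $k\in[C_1t,N]$, with probability at least $1-\delta$,
\[
\|\hat\beta-\beta\|_2\le440\,\frac{\sigma}{r_k}\sqrt{\frac tk}+12Lr_k.
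\]
\item[(ii)] For each $k\in[t,N]$, with probability at least $1-\delta$, for all $p\in[1,2]$,
\[
\|\hat\beta-\beta\|_p\le C\left(1+\frac{s^{1/p-1/2}}{\sqrt{\log(eN/k)}}\right)\left(\frac{\sigma}{r_k}\sqrt{\frac tk}+Lr_k\right).
\]
\end{enumerate}
\end{theorem}

Since $t\le s\log(16D/\delta)$, part (i) applied at $2k$ improves both terms of \eqref{eq:acp}. The bias term goes from $576\sqrt s\,L\overline\tau_k$ to $12L\overline\tau_k$. In part (ii) we have $\log(eN/k)=1+D\log(\tau_0/r_k)$, so the first bracket is at most $3$ when $r_k\le\tau_0/2$. In particular,
\begin{equation}\label{eq:l1}
\|\hat\beta-\beta\|_1\le CLr_*\qquad\text{when }r_*\le\tau_0/2,\text{ even for }s=D.
\end{equation}
The usual conversion of \eqref{eq:acp} to the $\ell_1$-norm gives $sLr_*$ instead. Proposition \ref{p:linear} shows that linear smoothers cannot do better than $c\sqrt D\,Lr_*$.

The reason for \eqref{eq:l1} is the following. Two slopes with difference $\theta$ can be told apart at the points where $\theta\T(X_i-x)$ exceeds the Taylor remainder. At a typical point of $\B(x,r)$ this quantity is of order $r\|\theta\|_2$, but it is of order $r\|\theta\|_1$ on a fraction $e^{-Cs}$ of the ball. Multiplying the radius by the bounded factor $e^{Cs/D}$ makes up for the rarity of these points. The tests \eqref{eq:C} can concentrate on them, whereas least squares averages over the whole ball.

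The next theorem shows that no factor in part (ii) can be removed.

\begin{theorem}\label{th:minimax}
For $\delta\le1/8$, $N\ge C_1t$ and $p\in[1,2]$,
\[
\mathcal R_p\asymp
\begin{cases}
\displaystyle Lr_*\left(1+\frac{s^{1/p-1/2}}{\sqrt{\log(eN/k_*)}}\right)&\text{if }k_*\le N,\\[4mm]
\displaystyle s^{1/p-1/2}\,\frac{\sigma}{\tau_0}\sqrt{\frac tN}&\text{if }k_*>N.
\end{cases}
\]
\end{theorem}

The second line is the rate of sparse linear regression \cite{rwy}, and applies when noise dominates curvature on the whole of $\B(x,\tau_0)$. In the first line, $\mathcal R_2\asymp Lr_*$, while $\mathcal R_1/(Lr_*)$ decreases from order $\sqrt s$ to order $1$ as $\log(eN/k_*)$ grows from $1$ to $s$. The condition $N\ge C_1t$ allows $D$ to be much larger than $n$.

In high dimension the constants can be computed. Put $\Lambda=\min\{D,\log(N/k_*)\}$.

\begin{theorem}\label{th:exact}
For every $\epsilon>0$ there is $K_\epsilon\ge1$, depending only on $\epsilon$, such that the following holds for all values of the parameters with $\delta\le1/8$.
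\begin{enumerate}
\item[(i)] If $\Lambda\ge K_\epsilon$, then $(1-\epsilon)Lr_*\le\mathcal R_p\le(1+\epsilon)Lr_*$ for every $p\in[2,\infty]$.
\item[(ii)] If $K_\epsilon\le s\le\Lambda/K_\epsilon$, then $(2-\epsilon)Lr_*\le\mathcal R_1\le(2+\epsilon)Lr_*$.
\end{enumerate}
The upper bounds are attained by $\check\beta$ in (i) and by $\hat\beta$ in (ii), with $\eta$ depending only on $\epsilon$.
\end{theorem}

If $r_*\le\tau_0/2$, then $\Lambda\asymp D$. Part (i) needs much less. For example, let $X$ be uniform on $[-1,1]^D$, with $x=0$ and $\tau_0=L=\sigma=1$. Then $\mathcal R_2\sim(t/n)^{1/(D+4)}$ as soon as $D\to\infty$ and $n/t\to\infty$.

Two consequences are worth noting. First, the whole gradient can be estimated in Euclidean norm with asymptotically the same accuracy as in sup-norm. Second, $r_*$ changes by a factor of at most $D^{1/D}$ as $s$ goes from $1$ to $D$. Sparsity of the gradient at the single point $x$ therefore lowers the required sample size $C_1t$, but does not affect the leading term of the Euclidean risk.

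All our lower bounds use a density that is constant on $\B(x,\tau_0)$, independent Gaussian noise, and regression functions that are $C^\infty$ on that ball. Theorems \ref{th:minimax} and \ref{th:exact} thus also give the minimax risk under the stronger assumptions of \cite{acp}.

The number of constraints in \eqref{eq:C} is exponential in $D$. For the Euclidean order alone, a convex program of small size suffices. Let $\mathcal N_k$ index the $k$ nearest neighbours of $x$, and consider the estimator of \cite{acp}, normalized as in their proof:
\begin{equation}\label{eq:lasso}
(\tilde a,\tilde\beta_k)\in\operatorname*{arg\,min}_{a,\theta}\ \frac1k\sum_{i\in\mathcal N_k}\big(Y_i-a-\theta\T(X_i-x)\big)^2+\lambda\|\theta\|_1.
\end{equation}

\begin{theorem}\label{th:lasso}
Let Assumptions \ref{a:design}--\ref{a:smooth} hold, and suppose that $X$ has a density at most $2b$ on $\B(x,\tau_0)$. Put $\ell_0=\log(8D/\delta)$. Let $k$ be an integer with $C_2s\ell_0\le k\le N/2$, and take $\lambda=\overline\tau_k(6\sigma+L\overline\tau_k^2)\sqrt{\ell_0/k}$. With probability at least $1-\delta$,
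\[
\|\tilde\beta_k-\beta\|_2\le C\left(\frac{\sigma}{\overline\tau_k}\sqrt{\frac{s\ell_0}{k}}+L\overline\tau_k\right).
\]
\end{theorem}

The curvature part of this penalty is that of \cite{acp} multiplied by $\sqrt{\ell_0/k}$. The proof treats the remainder as a perturbation of bounded Euclidean norm, as in stable sparse recovery \cite{crt}. Since $\ell_0\le3t$ and $s^{1/D}\le2$, the choice $k=\lceil3C_2sk_*\rceil$ gives the optimal order $Lr_*$, provided this $k$ is at most $N/2$.

\section{Conclusion}\label{sec:conclusion}

For the model of \cite{acp}, we have determined the minimax risk of gradient estimation up to universal constants whenever $N\ge C_1t$, and its exact value to first order in high dimension. We have not treated smaller samples, or adaptation to unknown $L$ and $\sigma$. We also do not know whether the $\ell_1$ bound and the exact constants can be attained in time polynomial in $n$ and $D$.

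\section{Technical Proofs}\label{sec:proofs}

We translate so that $x=0$ and write $\B(r)=\B(0,r)$. The vector $Z$ is uniform on $[-1,1]^D$ and $\xi$ is uniform on $\{-1,1\}^D$. Expanding the powers gives
\begin{equation}\label{eq:moments}
\E(\theta\T Z)^2=\tfrac13\|\theta\|_2^2,\quad \E(\theta\T Z)^4\le\tfrac13\|\theta\|_2^4,\quad
\E(\theta\T\xi)^2=\|\theta\|_2^2,\quad\E(\theta\T\xi)^4\le3\|\theta\|_2^4.
\end{equation}
By H\"older's inequality, the last two relations imply $\E|\theta\T\xi|\ge\|\theta\|_2/\sqrt3$.

\subsection{Additional Result - Linear Smoothers Lose a Factor $\sqrt D$}

The next result covers unpenalized local polynomial, kernel and $k$-NN estimators whose tuning depends only on the design. It is a statistical form of the fact that the projection constant of $\ell_1^D$ has order $\sqrt D$ \cite{grunbaum}.

\begin{proposition}\label{p:linear}
Fix distinct design points, at most $\nu\ge0$ of which lie in $\B(r)$, and let the noise be $\mathcal N(0,\sigma^2)$. Let $\hat\theta=w_0+\sum_iw_iY_i$ with fixed $w_i\in\R^D$. Suppose that $\PP(\|\hat\theta-\beta\|_1>R)\le1/8$ for all smooth $m$ satisfying Assumption \ref{a:smooth} with $s=1$. Then
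\[R\ge\frac{\sqrt D}5\min\Big\{Lr,\frac{\sigma}{r\sqrt\nu}\Big\}.\]
\end{proposition}

\begin{proof}
Write $\hat\theta-\beta=d+W$, where $d$ is the bias and $W=\sum_iw_i\varepsilon_i$. By symmetry, both $\|d\pm W\|_1\le R$ hold with probability at least $3/4$. Hence $\|d\|_1\le R$ and $\PP(\|W\|_2>R)\le1/4$. Since $\E\|W\|_2^4\le3(\E\|W\|_2^2)^2$, the Paley--Zygmund inequality gives $\PP(\|W\|_2^2\ge\E\|W\|_2^2/9)\ge64/243>1/4$. It follows that $\sigma^2\sum_i\|w_i\|_2^2\le9R^2$.

For a sign vector $\xi$, take $m$ to be a sum of narrow smooth bumps, with $\beta=0$ and with $m(X_i)$ arbitrarily close to $L\|X_i\|^2\operatorname{sign}(\xi\T w_i)$. The bias bounds for $m$ and $-m$ give $R\ge L\sum_i|\xi\T w_i|\,\|X_i\|^2$. Averaging over $\xi$ yields $L\sum_i\|w_i\|_2\|X_i\|^2\le\sqrt3R$.

Finally, the bias stays bounded for $m(z)=uz_j$ as $u\to\infty$, so $\sum_iw_iX_i\T$ is the identity matrix. Take its trace, use $\|X_i\|_2\le\sqrt D\|X_i\|$, and split the sum according to whether $\|X_i\|\le r$:
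\[
\sqrt D\le\sum_i\|w_i\|_2\|X_i\|\le\frac{3Rr\sqrt\nu}{\sigma}+\frac{\sqrt3R}{Lr}.
\]
The claim follows because $3+\sqrt3<5$.
\end{proof}

To compare with \eqref{eq:l1}, take $\delta=1/8$, a density equal to $b$ on $\B(\tau_0)$, and $r=r_{k_*/(2t)}\ge r_*/7$. By Markov's inequality, with probability at least $1/2$ the ball $\B(r)$ holds $\nu<k_*/t$ points. Then $\nu L^2r^4\le\sigma^2$, and the lower bound is at least $\sqrt DLr_*/35$. The comparison uses the same risk on both sides. Indeed, the proof of Theorem \ref{th:upper} holds conditionally on the design, on an event of probability at least $1-\delta/2$ that does not depend on $m$.

\subsection{Auxiliary Results}

\begin{lemma}\label{l:net}
Sets $\mathcal W_T$ satisfying \eqref{eq:net} exist and can be chosen measurably in the design.
\end{lemma}

\begin{proof}
The orthogonal projection $K$ of $\{|w|_j\le1\}$ onto $V_T$ is a symmetric convex body of dimension at most $j+1$. Let $\eta'=0.9\eta$. The volume argument gives $F\subset K$ with $K\subset F+\eta'K$ and $\#F\le(1+2/\eta')^{j+1}\le(3/\eta)^{2j}$. Lift each point of $F$ to the unit ball. If $h(v)$ denotes the supremum in \eqref{eq:net}, then $h(v)\le\max_{w\in F}w\T v+\eta'h(v)$. This is \eqref{eq:net} with $\eta'$ in place of $\eta$. The slack lets us move the lifts to rational points of the unit ball. We then take the first valid set in a fixed enumeration of the finite sets of rational vectors.
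\end{proof}

For an integer $q\ge1$, let $\theta^{[q]}$ keep the $q$ entries of $\theta$ that are largest in absolute value and set the others to zero. If $q\ge D$, then $\theta^{[q]}=\theta$. The next lemma is a version for uniform variables of Montgomery-Smith's lower tail bound \cite{mont}, and uses his idea of splitting the sum into blocks.

\begin{lemma}\label{l:tail}
For every $\theta\in\R^D$, $q\ge1$ and $\eta\in(0,1/2]$:
\begin{enumerate}
\item[(a)] $\PP(\theta\T Z\ge\|\theta\|_2/3)\ge1/14$;
\item[(b)] $\PP(\theta\T Z\ge(1-\eta)\|\theta^{[q]}\|_1)\ge(\eta/4)^q$;
\item[(c)] $\PP(\theta\T Z\ge\sqrt q\,\|\theta-\theta^{[q]}\|_2/3)\ge14^{-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:moments} and Paley--Zygmund, $\PP(|\theta\T Z|\ge\|\theta\|_2/3)\ge(2/3)^2/3=4/27$. Symmetry gives (a).

For the other parts, assume $\theta_1\ge\theta_2\ge\cdots\ge0$, padding with zeros. The event that $Z_1,\ldots,Z_q\ge1-\eta$ and $\sum_{j>q}\theta_jZ_j\ge0$ has probability at least $(\eta/2)^q/2$. This gives (b).

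For (c), split the indices into their $q$ residue classes modulo $q$. For $1\le l\le q$ and $i\ge0$, the number $\theta_{l+iq}^2$ is at least the average of $\theta_j^2$ over $(i+1)q<j\le(i+2)q$. So the restriction of $\theta$ to each class has Euclidean norm at least $\|\theta-\theta^{[q]}\|_2/\sqrt q$. Apply (a) to each class and use independence.
\end{proof}

Jung's theorem would cost a factor $\sqrt2$ in passing from a diameter to a Euclidean radius. This loss does not occur when the diameter is essentially controlled in $\ell_1$.

\begin{lemma}\label{l:jung}
Let $\mathcal A\subset\R^D$ be nonempty and compact. Suppose that every difference of two of its points can be written $y+y'$ with $\|y\|_1\le2\alpha$ and $\|y'\|_2\le\alpha'$. Then $\mathcal A$ lies in a Euclidean ball of radius $\alpha+\alpha'$.
\end{lemma}

\begin{proof}
Let $R$ be the radius of the smallest ball containing $\mathcal A$. Its centre is a convex combination of points of $\mathcal A$ on its boundary, since otherwise a small shift of the centre would reduce the radius. Hence there is a finitely supported random vector $V\in\mathcal A$ with $\E\|V-\E V\|_2^2=R^2$. Let $V'$ be a copy of $V$, with $V,V',\xi$ independent, and put $U=|\xi\T(V-V')|$. Then $\E U^2=2R^2$.

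Given $\xi$, let $v$ and $\mu_4\ge v^2$ be the variance and the fourth central moment of $\xi\T V$. Then $\E[U^4\mid\xi]=2\mu_4+6v^2\ge8v^2$. As $\E v=R^2$, we get $\E U^4\ge8R^4$.

Now write $V-V'=y+y'$ and $\zeta=|\xi\T y'|$. Since $U\le2\alpha+\zeta$, we have $U^2\le2\alpha U+2\alpha\zeta+\zeta^2$. Taking $L^2$-norms and using \eqref{eq:moments},
\[2\sqrt2R^2\le2\sqrt2\alpha R+2\alpha\alpha'+\sqrt3\alpha'^2.\]
Thus $R(R-\alpha)\le\alpha'(\alpha+\alpha')$, which forces $R\le\alpha+\alpha'$.
\end{proof}

In all the lower bounds, $X$ has density $b$ on $\B(\tau_0)$. Its remaining mass is placed away from this ball, where all regression functions are taken to be zero. The noise is $\mathcal N(0,\sigma^2)$ and independent of $X$. A Borel function $m_\theta$ is called \emph{admissible} for $\theta$ if $|m_\theta(z)-\theta\T z|\le L\|z\|^2$ on $\B(\tau_0)$. The following lemma collects the standard testing arguments that we need.

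\begin{lemma}\label{l:test}
Let $\delta\le1/8$ and $N\ge t$. Let $\Theta$ be a finite set of $s$-sparse vectors with admissible functions $m_\theta$. Then $\mathcal R_p\ge R$ in each of the following cases, even if the model is restricted to smooth functions.
\begin{enumerate}
\item[(a)] No open $\ell_p$-ball of radius $R$ contains more than half of $\Theta$, and some bounded Borel function $\mu$ satisfies one of the two conditions
\[
\max_\theta n\E(m_\theta-\mu)^2(X)\le\tfrac14\sigma^2\log(1/\delta),\qquad
n\PP\big(\exists\theta:m_\theta(X)\ne\mu(X)\big)\le\tfrac14\log(1/\delta).
\]
\item[(b)] No such ball contains two points of $\Theta$, $\#\Theta\ge16$, and the mutual information between a uniform element of $\Theta$ and the sample is at most $\frac12\log\#\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_\theta$ and $P_\mu$ be the laws of the sample under $m_\theta$ and $\mu$. Fix an estimator and let $E_\theta=\{\|\hat\theta-\theta\|_p\ge R\}$. We show that $P_\theta(E_\theta)>\delta$ for some $\theta$.

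In case (a), at least half of the events $E_\theta$ occur at every outcome. Under the first condition, choose $\theta$ with $P_\mu(E_\theta)\ge1/2$. By data processing,
\[\tfrac18\log(1/\delta)\ge\mathrm{KL}(P_\mu\|P_\theta)\ge\tfrac12\log(1/P_\theta(E_\theta))-\log2,\]
so $P_\theta(E_\theta)\ge\delta^{1/4}/4>\delta$. Under the second condition, let $F$ be the event that all the functions agree at all design points. Since $n\ge N\ge\log(1/\delta)$ and $1-y\ge e^{-2y}$ on $[0,1/4]$, we have $\PP(F)\ge\delta^{1/2}$. All the laws coincide on $F$, so some $\theta$ has $P_\theta(E_\theta)\ge\delta^{1/2}/2>\delta$.

In case (b), Fano's inequality gives $\max_\theta P_\theta(E_\theta)\ge1-1/2-\log2/\log16=1/4>\delta$.

It remains to make $m_\theta$ smooth. Restrict $m_\theta(z)-\theta\T z$ to $1/l\le\|z\|\le\tau_0$, multiply by $1-1/l$, and convolve with a sufficiently narrow mollifier. The result is smooth and bounded by $L\|z\|^2$ in absolute value, and it converges to $m_\theta(z)-\theta\T z$ in $L^2(\B(\tau_0))$ as $l\to\infty$. The noise is Gaussian, so the laws of the sample converge in total variation, and the strict inequality persists for large $l$.
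\end{proof}

\subsection{Intermediary Results}

The first proposition is a small-ball argument in the style of \cite{lm}. It uses the Vapnik--Chervonenkis inequality in the following form \cite[Chapters 6 and 13]{blm}. For $\nu$ independent and identically distributed points of $\R^j$, with probability at least $1-e^{-y}$, the empirical and true probabilities of all half-spaces differ by at most $C\sqrt{(j+1+y)/\nu}$.

\begin{proposition}\label{p:design}
There is $C_0\ge16$ with the following property. Let Assumption \ref{a:design} hold, and let $M\in(0,N]$ and $\pi\in(0,1]$ satisfy $M\pi^2\ge C_0t$. With probability at least $1-\delta/2$, for every $2s$-sparse $\theta$ and every $u$ such that $\PP(\theta\T Z\ge u)\ge\pi$,
\[\#\{i:\ \|X_i\|\le r_M,\ \theta\T X_i\ge ur_M\}\ge M\pi/4.\]
\end{proposition}

\begin{proof}
The law of $X$ is a mixture in which the uniform law on $\B(r_M)$ has weight $M/n$. Generate the sample from this mixture, and let $\nu$ count the draws from the uniform component. Since $t\ge1+\log(1/\delta)$, Chernoff's bound gives $\PP(\nu<M/2)\le e^{-M/8}\le\delta/4$.

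Condition on the mixture labels, with $\nu\ge M/2$. After division by $r_M$, the $\nu$ draws are independent copies of $Z$. Each support of size at most $2s$ lies in a union of two sets of size $s$, and there are at most $(eD/s)^{2s}$ such unions. Apply the Vapnik--Chervonenkis inequality to each union, with $y=2s\log(eD/s)+\log(4/\delta)$. With probability at least $1-\delta/4$, all the deviations are at most $C\sqrt{t/M}$, which is at most $\pi/2$ if $C_0$ is large. Each half-space in the statement then contains at least $\nu\pi/2\ge M\pi/4$ of the draws.
\end{proof}

\begin{proposition}\label{p:key}
Let Assumptions \ref{a:design}--\ref{a:smooth} hold, with $M$ and $\pi$ as in Proposition \ref{p:design}. With probability at least $1-\delta$, we have $\beta\in\mathcal C$, and every difference $\theta$ of two $s$-sparse points of $\mathcal C$ satisfies
\begin{equation}\label{eq:key}
\PP(\theta\T Z\ge u)\ge\pi\quad\Longrightarrow\quad
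u\le\frac2{1-\eta}\left(Lr_M+\frac{\sigma}{r_M}\sqrt{\frac{48t}{\eta M\pi}}\right).
\end{equation}
The probability on the left is over $Z$ only.
\end{proposition}

\begin{proof}
Given the design, each $w\in\mathcal W_T$ with $\#T=j$ satisfies $|\sum_iw_i\varepsilon_i|\le\rho_j\|w\|_2$ except with probability $2e^{-\rho_j^2/(2\sigma^2)}$. These probabilities sum to at most
\[
\sum_{j=1}^D\Big(\frac{eD}j\Big)^j\Big(\frac9{\eta^2}\Big)^j\cdot\frac\delta2\Big(\frac{j\eta^2}{18eD}\Big)^j\le\frac\delta2.
\]
Outside these events, Assumption \ref{a:smooth} shows that the left side of \eqref{eq:C} at $(a,\theta)=(m(0),\beta)$ is at most $|w|_j\le1$. Hence $\beta\in\mathcal C$.

Now work also on the event of Proposition \ref{p:design}. The case $\theta=0$ is trivial, so let $\theta$ have support $T$ of size $1\le j\le2s$. The map $j\mapsto j\log(eD/j)$ increases on $[1,D]$, and so $j\log(eD/j)\le2s\log(eD/s)$. Therefore
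\[
\rho_j^2\le2\sigma^2t\big(2+2\log(18/\eta^2)+\log4\big)\le12\sigma^2t/\eta.
\]
Let $a$ be the difference of the two intercepts in \eqref{eq:C}. We may assume $a\ge0$, because exchanging the two points does not change the law of $\theta\T Z$. Put $v=(a+\theta\T X_i)_{i\in I}\in V_T$. Subtracting the constraints gives $w\T v\le2$ for $w\in\mathcal W_T$. By \eqref{eq:net},
\[w\T v\le\frac2{1-\eta}|w|_j\qquad\text{for all }w\in\R^I.\]
Take $w$ to be the uniform probability vector on the set of indices counted in Proposition \ref{p:design}. Then $w\T v\ge ur_M$ and $|w|_j\le Lr_M^2+2\rho_j/\sqrt{M\pi}$. This proves \eqref{eq:key}.
\end{proof}

For the lower bounds, we show that a whole family of slopes can be made indistinguishable as soon as its $\ell_1$-\emph{diameter} is small.

\begin{proposition}\label{p:lower}
Let $\delta\le1/8$ and $k_*\le N$, and put $\kappa_D=(2D+4)^{-1/D}\ge1/6$. Then
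\[
\mathcal R_p\ge\kappa_DLr_*\quad\text{for all }p\in[1,\infty],\qquad
\mathcal R_1\ge2\kappa_D\big(1-2/\sqrt s\big)Lr_*.
\]
\end{proposition}

\begin{proof}
Let $k=k_*\log(1/\delta)/(4t)$ and $r=r_k$. Since $t\le D+\log(1/\delta)$ and $\log(1/\delta)\ge2$, we have $\kappa_Dr_*\le r\le r_*\le\tau_0$.

Let $\Theta$ be a finite set of $s$-sparse vectors with $\ell_1$-diameter at most $2Lr$. On $\B(\tau_0)$ put
\[\mu(z)=\tfrac12\Big(\max_{\theta\in\Theta}\theta\T z+\min_{\theta\in\Theta}\theta\T z\Big),\]
so that $|\theta\T z-\mu(z)|\le Lr\|z\|$ for all $\theta\in\Theta$. Let $m_\theta(z)$ be the point of $[\theta\T z-L\|z\|^2,\theta\T z+L\|z\|^2]$ closest to $\mu(z)$. This function is admissible, and
\[|m_\theta(z)-\mu(z)|\le L\|z\|(r-\|z\|)_+\le Lr^2\mathbf 1_{\B(r)}(z).\]
If $k_*=t$, then $n\PP(X\in\B(r))=k=\frac14\log(1/\delta)$. Otherwise, $n\E(m_\theta-\mu)^2(X)\le kL^2r_*^4=\frac14\sigma^2\log(1/\delta)$. In both cases one of the two conditions of Lemma \ref{l:test}(a) holds.

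The choice $\Theta=\{\pm(Lr,0,\ldots,0)\}$ and $R=Lr$ gives the first bound. For the second we may assume $s>4$. We use a Hadamard configuration, the classical extremal example for Jung's problem in $\ell_1$ \cite{dolnikov}. Let $H\in(s/2,s]$ be a power of two, and let $h_1,\ldots,h_H\in\{-1,1\}^H$ be orthogonal. The vectors $\theta_j=2Lrh_j/H$, padded with zeros, have pairwise $\ell_1$-distance $2Lr$.

Given $v\in\R^D$, let $y\in[-1,1]^H$ be obtained by clipping the first $H$ entries of $Hv/(2Lr)$. Then
\[
\|v-\theta_j\|_1\ge2Lr\Big(1-\frac{y\T h_j}H\Big),\qquad\sum_{j=1}^H\Big(\frac{y\T h_j}H\Big)^2=\frac{\|y\|_2^2}H\le1.
\]
So an open $\ell_1$-ball of radius $2Lr(1-\sqrt{2/H})$ contains at most $H/2$ of the $\theta_j$. Since $\sqrt{2/H}\le2/\sqrt s$, Lemma \ref{l:test}(a) gives the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Set $C_1=196C_0$. On the event of Proposition \ref{p:key}, $\beta\in\mathcal C$, so $\hat\beta$ is $s$-sparse and \eqref{eq:key} applies to $\theta=\hat\beta-\beta$.

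For (i), take $M=k$, $\pi=1/14$ and $u=\|\theta\|_2/3$, as Lemma \ref{l:tail}(a) allows. The bound follows because $12\sqrt{96\cdot14}<440$.

For (ii), let $q$ be the largest integer in $\{1,\ldots,s\}$ with $C_1^qk\le N$, or $q=1$ if there is none. Take $M=\min\{N,C_1^qk\}$ and $\pi=14^{-q}$. In both cases $M\ge C_1^qt$ and $M\ge C_1^{q-1}k$. Since $q\le D$, it follows that
\[M\pi^2\ge C_0t,\qquad M\pi\ge k/14,\qquad r_k\le r_M\le C_1^{q/D}r_k\le C_1r_k.\]
The right side of \eqref{eq:key} is therefore at most $CE_k$, where $E_k=Lr_k+\sigma r_k^{-1}\sqrt{t/k}$. Parts (b) and (c) of Lemma \ref{l:tail} give $\|\theta^{[q]}\|_1\le CE_k$ and $\|\theta-\theta^{[q]}\|_2\le CE_k/\sqrt q$. As $\theta$ is $2s$-sparse,
\[
\|\theta\|_p\le\|\theta^{[q]}\|_1+(2s)^{1/p-1/2}\|\theta-\theta^{[q]}\|_2\le C\Big(1+\frac{s^{1/p-1/2}}{\sqrt q}\Big)E_k.
\]
If $q=s$, the last fraction is at most $1$. If $q<s$, then $N/k<C_1^{q+1}$, so $q\ge c\log(eN/k)$. This proves (ii).

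\subsection{Proof of Theorem \ref{th:minimax}}

For the upper bound, apply Theorem \ref{th:upper}(ii) with $k=\min\{k_*,N\}$. By the definition of $k_*$, the bias term dominates if $k_*\le N$, and the noise term dominates otherwise. We turn to the lower bound.

\paragraph{Reduction.} Let $\gamma>0$. Suppose that to each $\theta$ with $\|\theta\|_2=\gamma$ we attach an admissible $m_\theta$, with $m_{-\theta}=-m_\theta$, so that one of the following holds:
\begin{enumerate}
\item[(I)] $n\E m_\theta^2(X)\le\sigma^2t/20$ for all $\theta$;
\item[(II)] $n\PP(m_\theta(X)\ne0)\le t/20$ for all $\theta$, and under every finitely supported prior the mutual information between $\theta$ and the sample is at most $t/20$.
\end{enumerate}
We claim that
\begin{equation}\label{eq:reduction}
\mathcal R_p\ge\gamma s^{1/p-1/2}/40.
\end{equation}
If $t\le5\log(1/\delta)$, apply Lemma \ref{l:test}(a) with $\mu=0$ and $\Theta=\{\pm\theta\}$, where $\theta$ has $s$ entries equal to $\gamma/\sqrt s$.

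Otherwise $s\log(eD/s)>\max\{8,4t/5\}$. At least $(2D/s)^s$ vectors of $\{-1,0,1\}^D$ have exactly $s$ nonzero entries, and a Hamming ball of radius $s/20$ has at most $(40eD/s)^{s/20}$ elements. A greedy choice gives a set $\Omega$ of such vectors, with pairwise Hamming distances above $s/20$ and
\[\log\#\Omega\ge0.4\,s\log(eD/s)\ge\max\{\log16,\ 0.32t\}.\]
The points of $\Theta=\gamma s^{-1/2}\Omega$ are at $\ell_p$-distance at least $\gamma s^{1/p-1/2}/20$ from each other. Under (I), the mutual information is at most the largest Kullback--Leibler divergence to the law with $m=0$, which is at most $t/40$. Under (II), it is at most $t/20$. Lemma \ref{l:test}(b) gives \eqref{eq:reduction}.

\paragraph{The case $k_*>N$.} Take $m_\theta(z)=\theta\T z$ on $\B(\tau_0)$ and $\gamma=\sigma\sqrt{t/N}/(3\tau_0)$. Then $n\E m_\theta^2(X)=N\tau_0^2\gamma^2/3=\sigma^2t/27$. So (I) holds, and \eqref{eq:reduction} is the required bound.

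\paragraph{The case $k_*\le N$.} Put $\ell=\log(eN/k_*)\ge1$. Fix a universal $A\ge16$ so large that the number $a=\sqrt3e^{-A\ell/64}$ satisfies $\sqrt a\le e^{-\ell}/100$ for every $\ell\ge1$. Then
\begin{equation}\label{eq:a}
N\sqrt a\le k_*/100,\qquad Na\le k_*/10^4.
\end{equation}
Proposition \ref{p:lower} gives $\mathcal R_p\ge Lr_*/6$, which suffices if $s\le A\ell$. Assume then that $D\ge s>A\ell$. In particular $r_*\le\tau_0=r_*(N/k_*)^{1/D}\le er_*$.

Take $\gamma=L\tau_0/\sqrt{A\ell}$. For $z\in\B(\tau_0)\setminus\{0\}$, let $J_\theta(z)$ be $\theta\T z/(L\|z\|^2)$ rounded to an integer towards zero, and let $J_\theta=0$ elsewhere. The function $m_\theta(z)=L\|z\|^2J_\theta(z)$ is admissible and odd in $\theta$, and $|m_\theta(z)|\le|\theta\T z|$. The rounding limits the information in an observation even when $\sigma$ is very small.

Write $J=J_\theta(\tau_0Z)$ and $S=\theta\T Z/\gamma$, so that $|J|\le|S|/(\sqrt{A\ell}\,\|Z\|^2)$. By Hoeffding's inequality,
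\[
\PP(J\ne0)\le\PP(\|Z\|\le1/2)+\PP(|S|\ge\sqrt{A\ell}/4)\le2^{-D}+2e^{-A\ell/32}\le a^2.
\]
We have $\E S^4\le1/3$ and $\E\|Z\|^{-8}=D/(D-8)\le2$. Cauchy--Schwarz gives first $\E J^2\le1$, and then
\[
\E|J|\le a,\qquad\E m_\theta^2(\tau_0Z)\le\gamma^2\tau_0^2\,\E[S^2\mathbf 1_{J\ne0}]\le L^2\tau_0^4a.
\]

If $k_*>t$, then \eqref{eq:a} gives $n\E m_\theta^2(X)\le e^4k_*L^2r_*^4/10^4\le\sigma^2t/20$, which is (I).

If $k_*=t$, we check (II). First, $n\PP(m_\theta(X)\ne0)\le Na^2\le t/20$. Next let $\theta$ be random and independent of the design. The bound $\E|J|\le a$ still holds. Comparing the law of $J$ with the distribution $\frac{1-a}{1+a}a^{|j|}$ on $\mathbb Z$ bounds its Shannon entropy:
\[\mathrm{Ent}(J)\le\log\frac{1+a}{1-a}+a\log\frac1a\le5\sqrt a.\]
Given the design, the responses depend on $\theta$ only through the integers $J_\theta(X_i)$, which vanish when $X_i\notin\B(\tau_0)$. The mutual information is thus at most
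\[n\,\mathrm{Ent}(J_\theta(X)\mid X)\le N\,\mathrm{Ent}(J)\le5N\sqrt a\le t/20.\]

In both cases \eqref{eq:reduction} gives $\mathcal R_p\ge cLr_*s^{1/p-1/2}/\sqrt\ell$. Together with $\mathcal R_p\ge Lr_*/6$, this completes the proof.

\subsection{Proof of Theorem \ref{th:exact}}

The hypotheses imply $k_*\le N$ and $D\ge K_\epsilon$. Since $\kappa_D\to1$, both lower bounds follow from Proposition \ref{p:lower}.

For the upper bounds, let $\eta\in(0,1/2]$ and let $q\ge1$ be an integer such that
\begin{equation}\label{eq:q}
q\log(C_1/\eta^4)\le\eta\Lambda.
\end{equation}
Take $\pi=(\eta/14)^q$ and $M=(C_1/\eta^4)^qk_*$. By \eqref{eq:q}, $M\le N$ and $r_*\le r_M\le e^\eta r_*$. Also $M\pi^2\ge C_0t$ and $M\pi\ge48k_*/\eta^3$. Since $\sigma\sqrt{t/k_*}\le Lr_*^2$, the right side of \eqref{eq:key} is at most $2\omega Lr_*$, where $\omega=(e^\eta+\eta)/(1-\eta)$. Note that $\omega\to1$ as $\eta\to0$.

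By Proposition \ref{p:key} and Lemma \ref{l:tail}, with probability at least $1-\delta$ we have $\beta\in\mathcal C$, and every difference $\theta$ of two $s$-sparse points of $\mathcal C$ satisfies
\begin{equation}\label{eq:headtail}
\|\theta^{[q]}\|_1\le\frac{2\omega}{1-\eta}Lr_*,\qquad\|\theta-\theta^{[q]}\|_2\le\frac{6\omega}{\sqrt q}Lr_*.
\end{equation}

For (i), take $q=\lceil\eta^{-2}\rceil$. The $s$-sparse points of $\mathcal C$ form a closed set, which contains $\beta$ and is bounded by \eqref{eq:headtail}. For $p\ge2$, Lemma \ref{l:jung} gives
\[\|\check\beta-\beta\|_p\le\|\check\beta-\beta\|_2\le\omega\Big(\frac1{1-\eta}+6\eta\Big)Lr_*.\]
For (ii), take $q=2s$. Then $\theta^{[q]}=\theta$, so $\|\hat\beta-\beta\|_1\le2\omega Lr_*/(1-\eta)$.

Choose $\eta$ so that these two constants are at most $1+\epsilon$ and $2+\epsilon$. Then \eqref{eq:q} holds under the hypothesis of (i), respectively (ii), once $K_\epsilon$ is large enough.

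\subsection{Proof of Theorem \ref{th:lasso}}

Write $\tau=\overline\tau_k\le\tau_0$ and $G=L\tau^2$. Let $\mathbb X$ be the $k\times D$ matrix of the neighbours with its columns centred, and put $\|v\|_{\mathbb X}=\|\mathbb Xv\|_2/\sqrt k$. Let $s'=\lfloor k/(784C_0\ell_0)\rfloor$. By taking $C_2$ large we can make $s'/s$ exceed any given constant.

\paragraph{A good event.} By Chernoff's bounds, except with probability $2e^{-k/6}\le\delta/4$, the ball $\B(\tau)$ holds at least $k$ points and $\B(r_{k/4})$ holds at most $k$. The neighbours then lie in $\B(\tau)$ and include all the points of $\B(r_{k/4})$. In particular, each column of $\mathbb X$ has Euclidean norm at most $\tau\sqrt k$. Given such a design, except with probability $2De^{-\ell_0}=\delta/4$,
\begin{equation}\label{eq:noise}
\frac2k\|\mathbb X\T\varepsilon\|\le2\sigma\tau\sqrt{2\ell_0/k}\le\frac\lambda2.
\end{equation}
Finally, apply Proposition \ref{p:design} with sparsity $\min\{s',D\}$, $M=k/4$ and $\pi=1/14$. This is allowed because the corresponding value of $t$ is at most $s'\ell_0$. All these events hold together with probability at least $1-\delta$.

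\paragraph{Curvature of the loss.} Let $v$ be $s'$-sparse and $a\in\R$. Use Lemma \ref{l:tail}(a) for $v$ or $-v$, according to the sign of $a$. Since $r_{k/4}\ge\tau/8$, at least $k/224$ neighbours satisfy $|a+v\T X_i|\ge\tau\|v\|_2/24$. Hence $\|v\|_{\mathbb X}\ge c_0\tau\|v\|_2$ with $c_0=1/360$.

We extend this to all $v\ne0$ by Maurey's argument, as in \cite{lm,oliveira}. Draw $s'$ indices independently with probabilities $|v_j|/\|v\|_1$. Let $U$ be the average of the corresponding coordinate vectors, each multiplied by $\|v\|_1\operatorname{sign}(v_j)$. Then $U$ is $s'$-sparse with mean $v$, so
\begin{equation}\label{eq:rsc}
c_0^2\tau^2\|v\|_2^2\le c_0^2\tau^2\E\|U\|_2^2\le\E\|U\|_{\mathbb X}^2\le\|v\|_{\mathbb X}^2+\tau^2\|v\|_1^2/s'.
\end{equation}

\paragraph{The error bound.} Let $\Delta=\tilde\beta_k-\beta$. Minimize over the intercept in \eqref{eq:lasso} and compare the values at $\tilde\beta_k$ and $\beta$. The Taylor remainders are at most $G$, so \eqref{eq:noise} gives
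\[
\|\Delta\|_{\mathbb X}^2\le2G\|\Delta\|_{\mathbb X}+\tfrac\lambda2\|\Delta\|_1+\lambda\big(2\sqrt s\|\Delta\|_2-\|\Delta\|_1\big).
\]
Since $2G\|\Delta\|_{\mathbb X}\le2G^2+\|\Delta\|_{\mathbb X}^2/2$, it follows that
\[\|\Delta\|_{\mathbb X}^2+\lambda\|\Delta\|_1\le4G^2+4\lambda\sqrt s\|\Delta\|_2.\]
Insert this in the square root of \eqref{eq:rsc}:
\[
c_0\tau\|\Delta\|_2\le2G+2\big(\lambda\sqrt s\|\Delta\|_2\big)^{1/2}+\frac{4\tau G^2}{\lambda\sqrt{s'}}+4\tau\sqrt{\frac s{s'}}\,\|\Delta\|_2.
\]
The second term on the right is at most $c_0\tau\|\Delta\|_2/4+4\lambda\sqrt s/(c_0\tau)$. The third is at most $CG$, because $\lambda\ge\tau G\sqrt{\ell_0/k}$. The fourth is at most $c_0\tau\|\Delta\|_2/4$ for large $C_2$. Therefore
\[
\|\Delta\|_2\le C\Big(\frac G\tau+\frac{\lambda\sqrt s}{\tau^2}\Big)\le C\Big(L\tau+\frac\sigma\tau\sqrt{\frac{s\ell_0}k}\Big),
\]
where the last step uses $s\ell_0\le k$. This proves the theorem.

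\end{document}
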